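\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rF}{\mathrm{F}}

\begin{document}

\title{Resistant convex clustering revisited:\\
Why is the breakdown point one half?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Resistant convex clustering fits one centroid to each observation by
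minimizing a Huber loss plus a fusion penalty. Sun, Zhang, Liu and Tan
proved that its breakdown point is one half, up to rounding, when the Huber
cutoff is small relative to the penalty. We give a short elementary proof of
their theorem, with the same hypothesis and conclusion. One averaging
inequality shows that the hypothesis forces all centroids to coincide,
whatever the data. Counting signs then keeps the common centroid near the
clean observations. The theorem therefore concerns only fits with a single
cluster. The same inequality, together with a matching contamination, also
gives the exact breakdown point for weaker penalties, apart from a discrete
set of tuning ratios.
\end{abstract}

\noindent\textbf{Keywords:} Breakdown point, convex clustering, exact
penalty, Huber loss, location estimation.

\section{Introduction}

Convex clustering gives each of $n$ observations its own centroid and
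penalizes the distances between centroids
\citep{pelckmans,hocking,lindsten}. Observations whose centroids agree form
a cluster. With the usual quadratic loss, a single bad observation can carry
the fit arbitrarily far away. \citet{sun} used the loss of \citet{huber}
instead. Their main theorem says that, under a condition on the tuning
parameters, the resulting fit stays bounded as long as fewer than half of
the observations are replaced, and that this fraction cannot be improved.

Their proof, which is the only earlier one we know, establishes boundedness
by contradiction. It compares a diverging sequence of solutions with the
zero matrix, using an approximate subadditivity of the Huber loss that is
checked in six cases. It then normalizes the sequence, extracts a convergent
subsequence, passes to the limit with two further lemmas, and combines two
inequalities between the clean and contaminated parts of the limit.

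We compare a solution with its own rows. Moving every centroid to the $k$th
one removes the whole penalty. If the centroids are not all equal, then on
average over $k$ this saves more than it costs. So all centroids are equal,
and what remains is a location problem on the real line. The proof needs no
sequences, limits or auxiliary lemmas, and it gives an explicit bound on the
contaminated fit.

\paragraph{Related work}
The ingredients have precedents. That a distance penalty enforces a
constraint exactly once it outweighs a Lipschitz constant is the principle
of exact penalization \citep{clarke}. Complete fusion at large penalties is
studied by \citet{tan} for the quadratic loss and by \citet{wang} for other
losses. Closest to our first step are \citet[Theorem 1 and Proposition
6]{benameur}. They characterize consensus under a graph total variation
penalty through a dual norm, and obtain a data-independent threshold for the
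scalar absolute loss. \citet[Theorem 1]{li} give a related result for vectors
on a star graph. In place of duality we average over candidate centers, as
in the familiar proof that some data point is a $2$-approximate metric
median. Our second step is the classical argument for monotone location
$M$-estimators \citep{huberronchetti}. For the upper bound we keep the
standard equivariance argument \citep{lopuhaa}, which \citet{sun} also use.
Our contribution is to notice that their tuning condition already implies
complete fusion, and to derive their theorem from this. No result cited here
is assumed in the proofs.

\section{Resistant Convex Clustering}\label{sec:setup}

Fix $n\ge2$, $p\ge1$ and $\tau,\lambda>0$. The Huber loss and its derivative
are
\[
\ell_\tau(a)=
\begin{cases}
a^2/2, & |a|\le\tau,\\
\tau|a|-\tau^2/2, & |a|>\tau,
\end{cases}
\qquad
\psi(a)=\max\{-\tau,\min(a,\tau)\}.
\]
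For $\ab\in\RR^p$ put $\ell_\tau(\ab)=\sum_j\ell_\tau(a_j)$. Since
$|\psi|\le\tau$,
\begin{equation}\label{eq:lip}
|\ell_\tau(\ab)-\ell_\tau(\bb)|\le\tau\|\ab-\bb\|_1
\le\tau\sqrt p\,\|\ab-\bb\|_2 .
\end{equation}
Given a data matrix $\Zb\in\RR^{n\times p}$ with rows $\Zb_i$, the estimator
$\hU(\Zb)$ of \citet{sun} solves
\begin{equation}\label{eq:obj}
\underset{\Ub\in\RR^{n\times p}}{\mathrm{minimize}}\quad
\sum_{i=1}^n\ell_\tau(\Zb_i-\Ub_i)+\lambda J(\Ub),
\qquad\text{where } J(\Ub)=\sum_{i<k}\|\Ub_i-\Ub_k\|_2 .
\end{equation}

The objective is continuous, convex and coercive, so its minimizers form a
nonempty closed convex set. This set moves with the data when a common
vector is added to all rows. If there are several minimizers, we take the
choice among them to be translation equivariant:
\begin{equation}\label{eq:equiv}
\hU(\Zb+\one\ab^\top)=\hU(\Zb)+\one\ab^\top
\qquad\text{for all }\ab\in\RR^p,
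\end{equation}
where $\one\in\RR^n$ is the vector of ones. The minimizer nearest to $\Zb$
in the Frobenius norm $\|\cdot\|_\rF$ is one such choice. Like \citet{sun},
we use \eqref{eq:equiv} only for the upper bound on the breakdown point.
Appendix~\ref{app:upper} shows that it cannot simply be dropped there.

The next section rests on the following fact, whose precise form is Step 1
of the proof given there.

\begin{theorem}[Informal Statement]
When the penalty is as strong as the breakdown theorem requires, every
solution of \eqref{eq:obj} has a single cluster, for every data matrix.
\end{theorem}

\section{Breakdown Point Analysis}\label{sec:analysis}

Fix clean data $\Xb\in\RR^{n\times p}$ and put $M=\max_{i,j}|X_{ij}|$. Write
$\cP_m(\Xb)$ for the set of matrices that differ from $\Xb$ in at most $m$
rows. We measure resistance as in \citet{donoho}.

\begin{definition}
The replacement breakdown point of $\hU$ at $\Xb$ is
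\[
\varepsilon^*(\hU,\Xb)=\min\Big\{\frac mn:\
\sup_{\Zb\in\cP_m(\Xb)}\|\hU(\Zb)-\hU(\Xb)\|_\rF=\infty\Big\}.
\]
\end{definition}

\begin{theorem}[\citealp{sun}]\label{thm:main}
If $\tau<\lambda\,(n-\lfloor(n+1)/2\rfloor)/\sqrt p$, then for every $\Xb$,
\[
\frac12\le\varepsilon^*(\hU,\Xb)\le\frac{\lfloor(n+1)/2\rfloor}{n}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The few lines needed for the upper bound are in Appendix~\ref{app:upper}.
For the lower bound, note that the hypothesis gives $2\tau\sqrt p<n\lambda$.
Let $\Ub$ be any solution of \eqref{eq:obj} for data $\Zb$.

\emph{Step 1: all rows of $\Ub$ are equal.}
Fix $k$. The matrix with every row equal to $\Ub_k$ has zero penalty, and
its objective value is at least that of $\Ub$. With \eqref{eq:lip}, this
gives
\begin{equation}\label{eq:key}
\lambda J(\Ub)
\le\sum_{i=1}^n\big\{\ell_\tau(\Zb_i-\Ub_k)-\ell_\tau(\Zb_i-\Ub_i)\big\}
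\le\tau\sqrt p\,\sum_{i=1}^n\|\Ub_i-\Ub_k\|_2 .
\end{equation}
Summing over $k$ yields $n\lambda J(\Ub)\le2\tau\sqrt p\,J(\Ub)$. Hence
$J(\Ub)=0$, and all rows equal one vector $\ub$.

\emph{Step 2: a clean majority bounds the common row.}
Let $\Zb\in\cP_m(\Xb)$ with $m<n/2$. As $\Ub$ is optimal among matrices with
equal rows, $\ub$ minimizes $\sum_i\ell_\tau(\Zb_i-\ub)$. Thus, for each
coordinate $j$,
\begin{equation}\label{eq:score}
\sum_{i=1}^n\psi(u_j-Z_{ij})=0 .
\end{equation}
If $u_j\ge M+\tau$, each clean row contributes $\tau$ to this sum and each
other row at least $-\tau$. The sum is then at least $(n-2m)\tau>0$,
contradicting \eqref{eq:score}. The case $u_j\le-M-\tau$ is symmetric. So
all entries of $\hU(\Zb)$ lie in $(-M-\tau,M+\tau)$, uniformly over
$\Zb\in\cP_m(\Xb)$, and no $m<n/2$ causes breakdown.
\end{proof}

\citet{sun} also consider a weighted penalty
$\sum_{i<k}w_{ik}\|\Ub_i-\Ub_k\|_2$, although their proof is for unit
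weights. For fixed weights $w_{ik}\ge w>0$, inequality \eqref{eq:key} holds
with $\lambda w$ in place of $\lambda$. The theorem therefore holds with the
same substitution, by the same proof.

Step 1 shows that the estimator in Theorem~\ref{thm:main} is a
coordinatewise Huber location estimator repeated $n$ times. Several clusters
can appear only if the ratio
\[
\kappa=\tau\sqrt p/\lambda
\]
is at least $n/2$. We close with a supplement that covers this range. It is
not needed for Theorem~\ref{thm:main}, and is proved in
Appendix~\ref{app:exact} by summing \eqref{eq:key} over the clean rows only.

\begin{proposition}\label{prop:exact}
Let $1\le m<n/2$.
\begin{enumerate}
\item[(i)] If $\kappa<n-m$, then $\hU$ is bounded on $\cP_m(\Xb)$.
\item[(ii)] If $\kappa>n-m$, then $\hU$ is unbounded on $\cP_m(\Xb)$.
\end{enumerate}
Consequently, whenever $\kappa$ is not an integer,
\[
\varepsilon^*(\hU,\Xb)=\frac1n\max\Big\{1,\
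\min\big(\lfloor(n+1)/2\rfloor,\ n-\lfloor\kappa\rfloor\big)\Big\}.
\]
\end{proposition}

Part (i) is implicit in the limiting argument of \citet{sun}, and part (ii)
shows that its threshold is sharp. In particular, the conclusion of
Theorem~\ref{thm:main} holds for all $\kappa<\lfloor n/2\rfloor+1$. For
$n\ge3$ it fails for all $\kappa>\lfloor n/2\rfloor+1$.

\section{Conclusions}

The breakdown theorem for resistant convex clustering follows from one
averaging inequality and a count of signs. Under its tuning condition the
penalty reduces the $n$ centroids to a single location parameter, which
inherits the resistance of Huber's estimator. This explains how a model with
as many centroids as observations can withstand so many outliers. With
weaker penalties, the breakdown point falls from about $1/2$ to $1/n$ as
$\tau\sqrt p/\lambda$ grows from $n/2$ to $n$. These results control the
size of the centroids. Stability of the cluster memberships is a separate
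question, which they do not address.

\begin{thebibliography}{99}

\bibitem[Ben-Ameur et~al.(2013)]{benameur}
Ben-Ameur, W., Bianchi, P., and Jakubowicz, J. (2013).
Robust consensus in distributed networks using total variation.
arXiv:1309.7264.

\bibitem[Clarke(1983)]{clarke}
Clarke, F.~H. (1983).
\emph{Optimization and Nonsmooth Analysis}. Wiley, New York.

\bibitem[Donoho and Huber(1983)]{donoho}
Donoho, D.~L. and Huber, P.~J. (1983).
The notion of breakdown point.
In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth, Belmont.

\bibitem[Hocking et~al.(2011)]{hocking}
Hocking, T.~D., Joulin, A., Bach, F., and Vert, J.-P. (2011).
Clusterpath: An algorithm for clustering using convex fusion penalties.
In \emph{Proceedings of the 28th International Conference on Machine
Learning}.

\bibitem[Huber(1964)]{huber}
Huber, P.~J. (1964).
Robust estimation of a location parameter.
\emph{The Annals of Mathematical Statistics}, 35:73--101.

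\bibitem[Huber and Ronchetti(2009)]{huberronchetti}
Huber, P.~J. and Ronchetti, E.~M. (2009).
\emph{Robust Statistics}, second edition. Wiley, Hoboken.

\bibitem[Li et~al.(2019)]{li}
Li, L., Xu, W., Chen, T., Giannakis, G.~B., and Ling, Q. (2019).
RSA: Byzantine-robust stochastic aggregation methods for distributed
learning from heterogeneous datasets.
In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}.
arXiv:1811.03761.

\bibitem[Lindsten et~al.(2011)]{lindsten}
Lindsten, F., Ohlsson, H., and Ljung, L. (2011).
Clustering using sum-of-norms regularization: With application to particle
filter output computation.
In \emph{IEEE Statistical Signal Processing Workshop}, 201--204.

\bibitem[Lopuha\"a and Rousseeuw(1991)]{lopuhaa}
Lopuha\"a, H.~P. and Rousseeuw, P.~J. (1991).
Breakdown points of affine equivariant estimators of multivariate location
and covariance matrices.
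\emph{The Annals of Statistics}, 19:229--248.

\bibitem[Pelckmans et~al.(2005)]{pelckmans}
Pelckmans, K., De~Brabanter, J., Suykens, J., and De~Moor, B. (2005).
Convex clustering shrinkage.
In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}.

\bibitem[Sun et~al.(2019)]{sun}
Sun, Q., Zhang, A.~G., Liu, C., and Tan, K.~M. (2019).
Resistant convex clustering: How does the fusion penalty enhance resistance?
arXiv:1906.09581 (first posted in 2019; we refer to the revised version).

\bibitem[Tan and Witten(2015)]{tan}
Tan, K.~M. and Witten, D. (2015).
Statistical properties of convex clustering.
\emph{Electronic Journal of Statistics}, 9:2324--2347.

\bibitem[Wang and Allen(2019)]{wang}
Wang, M. and Allen, G.~I. (2019).
Integrative generalized convex clustering optimization and feature selection
for mixed multi-view data. arXiv:1912.05449.

\end{thebibliography}

\appendix
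\renewcommand{\thesection}{S.\arabic{section}}
\bigskip
\noindent{\bf\LARGE Appendix}

\section{Proof of Theorem \ref{thm:main} (upper bound)}\label{app:upper}

Let $h=\lfloor(n+1)/2\rfloor$ and $\ab\in\RR^p$. Form $\Zb$ by adding $\ab$
to the first $h$ rows of $\Xb$. Then $\Zb-\one\ab^\top$ differs from $\Xb$
only in the last $n-h\le h$ rows, so both matrices lie in $\cP_h(\Xb)$. By
\eqref{eq:equiv} their estimates are $\sqrt n\,\|\ab\|_2$ apart. As $\ab$ is
arbitrary, $\hU$ is unbounded on $\cP_h(\Xb)$. This holds for all $\tau$ and
$\lambda$. \qed

\paragraph{Ties.}
The upper bound can fail if ties are broken without regard to
\eqref{eq:equiv}. Let $n$ be even, assume the hypothesis of
Theorem~\ref{thm:main}, and let $\Zb\in\cP_{n/2}(\Xb)$. By Step 1 and
convexity, the solutions of \eqref{eq:obj} are exactly the matrices
$\one\ub^\top$ satisfying \eqref{eq:score}. The sum in \eqref{eq:score} is
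nonpositive at $u_j=-M-\tau$ and nonnegative at $u_j=M+\tau$, so it vanishes
somewhere in this interval. The solution of smallest norm is therefore
bounded on $\cP_{n/2}(\Xb)$.

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

(i) Let $\Ub$ solve \eqref{eq:obj} for $\Zb\in\cP_m(\Xb)$, and let $\cG$ be
a set of $n-m$ indices with $\Zb_i=\Xb_i$. Sum the first inequality of
\eqref{eq:key}, which holds for all $\tau$ and $\lambda$, over $k\in\cG$. By
\eqref{eq:lip}, the terms with $i\notin\cG$ total at most
$\tau\sqrt p\,J(\Ub)$. The remaining terms, after exchanging the names $i$
and $k$ in the first summand, total
\[
\sum_{i,k\in\cG}\big\{\ell_\tau(\Xb_k-\Ub_i)-\ell_\tau(\Xb_i-\Ub_i)\big\}
\le2\tau\sqrt p\,J(\Xb).
\]
Dividing by $\lambda$ gives $(n-m)J(\Ub)\le\kappa J(\Ub)+2\kappa J(\Xb)$, so
\[
J(\Ub)\le D:=\frac{2\kappa J(\Xb)}{n-m-\kappa}.
\]
In particular, any two entries in a column of $\Ub$ differ by at most $D$.
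Adding a constant to a column leaves the penalty unchanged, so optimality
gives $\sum_i\psi(U_{ij}-Z_{ij})=0$ for each $j$. If some entry of column
$j$ were at least $M+\tau+D$, then all its entries would be at least
$M+\tau$, and this sum would be at least $(n-2m)\tau>0$. By this and the
symmetric argument, $|U_{ij}|<M+\tau+D$ for all $i,j$.

(ii) Suppose that all entries of $\hU(\Zb)$ are at most $R$ for every
$\Zb\in\cP_m(\Xb)$. Form $\Zb$ by setting every entry in the first $m$ rows
of $\Xb$ to $R+\tau+1$. Now add $1$ to every entry in the first $m$ rows of
$\hU(\Zb)$. The $mp$ affected residuals were at least $\tau+1$, so the loss
falls by exactly $mp\tau$. At most $m(n-m)$ pairwise distances change, each
by at most $\sqrt p$. The change in the objective is thus at most
\[
\lambda m(n-m)\sqrt p-mp\tau=\lambda m\sqrt p\,(n-m-\kappa)<0,
\]
which contradicts optimality.

Finally, let $\kappa$ be a non-integer. By (i) and (ii), an integer $m$ with
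$1\le m<n/2$ causes breakdown exactly when $m>n-\kappa$, that is, when
$m\ge n-\lfloor\kappa\rfloor$. By Appendix~\ref{app:upper},
$m=\lfloor(n+1)/2\rfloor$ always does. The formula follows. \qed

\end{document}
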